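# Sequence-form Double Oracle on Random Game Trees: Tight Exponents for Pure and Mixed Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sequence-form double-oracle algorithm is expected to build a small part of a game whose equilibrium has small support. We test this expectation on complete $b$-ary game trees with perfect information, alternating moves, and $N$ independent uniform payoffs, where an equilibrium uses only $O(\sqrt N)$ sequences. The default strategies are fixed and pure, and a best response returns only the sequences it reaches. We prove that (1) if the oracle is always given pure strategies, then with probability $1-O(1/N)$ the algorithm needs $\Omega(N)$ iterations and $\Omega(N)$ sequences, however these strategies are chosen; (2) with mixed strategies and any rule for adding sequences, an exact algorithm still needs $N^{\lambda-o(1)}$ sequences in expectation, where $\lambda<1$ is the exponent of alpha-beta search; and (3) a double-oracle variant that submits suitably mixed strategies attains this exponent.

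**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**Keywords:** extensive-form games, double oracle, average-case analysis, lower bounds

## 1. INTRODUCTION

Double-oracle methods [7] solve a large zero-sum game by growing a restricted game with best responses. Bošanský et al. [1], continuing [2] and followed by [3], developed this idea for the sequence form of extensive-form games. Their algorithm completes partial strategies with a default strategy and closes unfinished branches with temporary leaves. They observe that it may enumerate all sequences in the worst case, but expect a small fraction to suffice in typical games, especially when the equilibrium support is small.

The known upper bounds depend on the size of the complete game or of the final restricted game [3, 6, 11]. The lower bounds we know of concern specially constructed games. Zhang and Sandholm give games on which normal-form double oracle takes exponentially many iterations [14], and games whose small certificates are hard to find in a black-box model [13]. Zhang et al. [15] tailor a hard matrix game with small support to each rule for solving the restricted game. Hazan and Koren [4] show that approximating an $n\times n$ game with best-response oracles takes $\tilde\Theta(\sqrt n)$ time in the worst case. These results leave the typical case open.

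We use the classical average-case model of game search: a complete $b$-ary tree of height $d$ with independent payoffs at its $N=b^d$ leaves. Let $\xi\in(0,1)$ solve $\xi^b+\xi=1$, and put $\rho=\xi/(1-\xi)$ and $\lambda=\log_b\rho$. Pearl [10] proved that alpha-beta search reads $(\rho+o(1))^d=N^{\lambda+o(1)}$ leaves in expectation. Tarsi [12] showed that this rate is optimal among algorithms that read leaves one at a time. His bound does not cover double oracle, because a single best response inspects about $\sqrt N$ leaves. For $b=2$ we have $\lambda\approx0.694$, and $\lambda\to1$ as $b\to\infty$.

We make three contributions in this model, for pure default strategies and an oracle that returns only reached sequences. (1) When the restricted games are solved in pure strategies, the algorithm of [1] attains its worst case, up to a constant factor, on almost every game. This holds even if the strategies are selected with full knowledge of the game, and even for crude approximation (Theorem 4.7). (2) No exact algorithm that accesses the game through these oracles has an exponent below $\lambda$, even if oracle calls are free (Theorem 4.8). (3) The exponent $\lambda$ is attainable with sequences added only by exact best responses from the root, provided that the submitted strategies may be mixed and need not be restricted equilibria (Theorem 4.11). Mixing therefore saves a factor exponential in the height, although the game and all its restrictions have pure equilibria.

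## 2. TECHNICAL BACKGROUND

Fix $b\ge2$; all constants may depend on $b$. Leaves have height 0. Player 1 maximizes and moves at odd heights, and player 2 minimizes and moves at positive even heights. The payoffs are independent and uniform on $[0,1]$, so we may assume that they are distinct and lie in $(0,1)$. Under perfect information, a nonempty sequence is identified by its last edge. The game thus has $\Theta(N)$ sequences, of which a pure strategy uses $O(\sqrt N)$.

We write $x$ and $y$ for strategies of players 1 and 2. A strategy *reaches* a node if it gives positive probability to all of its player's moves on the path to that node. A pure $x$ *guarantees* $r$ if all leaves it reaches have payoff at least $r$. A pure $y$ *guarantees* $s$ if all leaves it reaches have payoff at most $s$.

The *default strategies* are pure and independent of the payoffs. After relabeling, they always select the first child. Let $\alpha(h)$ be the largest payoff that player 1 can obtain from node $h$ against the default strategy. Let $\beta(h)$ be the smallest payoff that player 2 can obtain in the same way.

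| Symbol | Meaning |
|---|---|
| $R$ | tree of the restricted game |
| $\alpha(h),\ \beta(h)$ | best-response values against the default strategies |
| $r,\ s$ | guarantee thresholds of players 1 and 2 |
| $g_m$ | probability that a node of height $m$ is marked |
| $e_m$ | probability that a node of height $m$ is not open |
| $F,\ \bar g$ | the map $g\mapsto(1-g)^b$ and its fixed point $1-\xi$ |
| $\gamma$ | the constant $b^{-5}$ |

Table 1: Main symbols.

## 3. DOUBLE-ORACLE RUNS

### 3.1 Definitions

A restricted game is a subtree $R$ containing the root. A strategy is *admissible* if every non-default action to which it gives positive probability leads to a node of $R$. Strategies of the restricted game, completed by the default strategy, are admissible. They remain so when $R$ grows.

The best-response sequence oracle (BRS) follows the opponent's actions that have positive probability. It returns the value of a best response and the responding player's moves at the nodes reached in play. Against a pure strategy, these moves lie on one path.

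A *run* is any series of BRS calls from the root against admissible strategies. Initially $R$ is the root alone. At any later time, $R$ consists of the nodes whose entire path from the root is made of returned moves. This is the compatibility rule (5)–(6) of [1]. A run is *pure* if all submitted strategies are pure. We place no other restriction on how they are selected.

The algorithm of [1] treats an inner node $h\in R$ with no child in $R$ as a temporary leaf. Its utility is $\alpha(h)$ at even height and $\beta(h)$ at odd height. Each iteration submits an equilibrium $(x,y)$ of this restricted game. If the solver returns pure equilibria, the result is a pure run. The *basic run* uses backward induction as the solver.

The basic run has at most $|R|\le2N$ iterations. Indeed, suppose that the response to $y$ adds no node. Then it passes through a true or temporary leaf of $R$ whose utility equals the value of the response, so $y$ guarantees the restricted value. The same holds for $x$. An iteration that adds no node has therefore found an equilibrium.

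Finally, a *restricted-game algorithm* is any algorithm, possibly randomized, that learns about the payoffs only through BRS calls against admissible strategies. It may start these calls at any node of $R$, and may add any child of such a node at will. In particular, it can read $\alpha$ and $\beta$ on $R$. This class contains the algorithm of [1] with any linear-programming solver.

### 3.2 Steered Algorithm

The *steered algorithm* follows left-to-right alpha-beta search [5]. When the search enters a node $h$, it starts a fresh basic run on the subtree of $h$, with its own tree $R_h$. This *local run* stops after the first iteration at which one of two things happens.

- The run terminates. Then $h$ is *solved*, and the search uses its exact value.
- The tree $R_h$ contains all $b^3$ nodes three levels below $h$. Then $h$ is *prepared*, and the search descends as usual.

Each call of a local run is emulated by one call from the root. Suppose that $h$ is not the root and that the local run asks for a response to a pure strategy $y_h$. Let $t=h$ if player 1 moves at $h$, and otherwise let $t$ be the child selected by $y_h$. Submit the following strategy, for a small $\eta>0$.

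1. At each node of player 2 above $t$, move toward $t$ with probability $\eta$. With probability $1-\eta$, move to another child, the *decoy*, and play by default below it.
2. At each node $p$ of player 1 above $t$, answer moves away from $t$ with the strategy $y^p$ that Lemma 4.9 extracts from the local run at $p$.
3. In the subtree of $t$, play $y_h$.

Calls for the other player are emulated symmetrically.

## 4. THEORETICAL ANALYSIS

We first show that, in a pure run, a guarantee of one player forces a guarantee of the other through the same node. We then repeat this exchange down almost the whole tree. The last two subsections treat mixed strategies.

### 4.1 Exchanging Guarantees

The lemmas of this subsection hold at any moment of any pure run.

**LEMMA 4.1.** *Let $c\in R$ be a node other than the root. If its height is even, some submitted $y$ reaches $c$ and guarantees $\alpha(c)$. If its height is odd, some submitted $x$ reaches $c$ and guarantees $\beta(c)$.*

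PROOF. Let the height be even, and consider the first call that returned the move into $c$. At that time $c\notin R$, so the submitted $y$ played by default throughout the subtree of $c$. The best response passed through $c$, and hence its value was $\alpha(c)$. This is the largest payoff that $y$ reaches anywhere in the game. The odd case is symmetric. □

Fix thresholds $(r,s)$. A node $h$ is *open* if its height is even and $\alpha(h)>s$, or if its height is odd and $\beta(h)<r$. Working upward from the leaves, call a node *marked* if it is open and has no marked child. These notions depend on the payoffs and not on the run.

**LEMMA 4.2.** *Let $h$ be marked at $(r,s)$.*

*(a) Suppose that its height is odd and some pure admissible $x$ reaches $h$ and guarantees $r$. Then $h\in R$, and some pure admissible $y$ reaches $h$ and guarantees $s$.*

*(b) For even height, the same holds with $(x,r)$ and $(y,s)$ exchanged.*

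PROOF. We prove (a) by induction on the height. Since $\beta(h)<r$, the strategy $x$ departs from the default at some node it reaches in the subtree of $h$. By admissibility, the child $c$ that $x$ selects at $h$ belongs to $R$, and so does $h$.

If $\alpha(c)\le s$, Lemma 4.1 supplies $y$. Otherwise $c$ is open. It is not marked, because $h$ is, so it has a marked child $h'$. (This cannot happen when $c$ is a leaf.) The strategy $x$ reaches $h'$, and induction supplies a $y$ that reaches $h'$ and therefore $h$.

Part (b) is symmetric, and its hypothesis cannot hold at a leaf. □

Call $R$ *$\varepsilon$-informative* if it admits a pure $x$ guaranteeing $\varepsilon$ or a pure $y$ guaranteeing $1-\varepsilon$. By backward induction, mixed admissible strategies secure no more than pure ones. Hence $R$ is $\varepsilon$-informative whenever it admits a profile whose two best-response values differ by at most $1-2\varepsilon$. An exact solution makes it $\frac12$-informative.

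An *$\varepsilon$-schedule* assigns thresholds $r_n\le\varepsilon$ and $s_n\ge1-\varepsilon$ to the heights $n\ge M$, where $1\le M<d$. For $n>M$ it must satisfy

$$s_{n-1}=s_n\ \text{ if $n$ is odd},\qquad r_{n-1}=r_n\ \text{ if $n$ is even}.$$

A node of height $n$ is *on schedule* if it is marked at $(r_n,s_n)$.

**LEMMA 4.3.** *Fix an $\varepsilon$-schedule. If $R$ is $\varepsilon$-informative, it contains every node that is on schedule together with all its ancestors.*

PROOF. Call a node of height $n$ *covered* if the player moving there has a pure admissible strategy that reaches it and guarantees $r_n$ (for odd $n$) or $s_n$ (for even $n$). By assumption, either the root or all its children are covered.

By Lemma 4.2, a covered node that is on schedule belongs to $R$. The opponent's strategy supplied by that lemma reaches all children of the node. The schedule equalities then make these children covered. Induction along the path completes the proof. □

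### 4.2 Constructing a Schedule

Let $g_m(r,s)$ be the probability that a node of height $m$ is marked. It is continuous in $(r,s)$. By induction, raising $r$ can only add marks at odd heights and remove marks at even heights.

Each of the values that determine openness at height $m$ is an extreme of $b^{\lfloor m/2\rfloor}$ payoffs. Put $\tau_m=r$ for odd $m$ and $\tau_m=1-s$ for even $m$. The probability $e_m$ of not being open satisfies

$$e_m=(1-\tau_m)^{b^{\lfloor m/2\rfloor}},\qquad g_m\le 1-e_m\le b^{\lfloor m/2\rfloor}\tau_m. \tag{1}$$

The children of a node are marked independently, so with $F(g)=(1-g)^b$,

$$F(g_m)-e_{m+1}\le g_{m+1}\le F(g_m). \tag{2}$$

This is a perturbation of Pearl's recursion for random minimax trees [9]. Since $F(\frac1{b+1})>\frac13$ and $F(\frac12)\le\frac14$, the fixed point $\bar g$ lies strictly between $\frac1{b+1}$ and $\frac12$. Recall that $\gamma=b^{-5}$.

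**LEMMA 4.4.** *If $g_j\le\gamma$ and $e_{j+1}\le\gamma$, then for all $i\ge0$ both $g_{j+2i}$ and $1-g_{j+2i+1}$ are at most $2^{-2^i}/(b+1)$. In particular, $g_{j+2i}<\bar g<g_{j+2i+1}$.*

PROOF. Let $w_n=bg_n+e_{n+1}$. By (2), $1-g_{n+1}\le w_n$ and $g_{n+2}\le w_n^2$. By (1), $e_{n+3}\le e_{n+1}^2\le w_n^2$. Thus

$$(b+1)w_{n+2}\le\big((b+1)w_n\big)^2.$$

The claim follows from $(b+1)w_j\le(b+1)^2\gamma\le\frac12$. □

**LEMMA 4.5.** *For $r,r'\le s$ and $k\ge1$,*

$$|g_k(r',s)-g_k(r,s)|\ \ge\ s^{b-1}\,|r'-r|\prod_{j=2}^k g_j(r,s).$$

PROOF. We have $g_1=rs^{b-1}$, which settles $k=1$. Whether an inner node is open depends only on the subtree of its default child. Therefore $g_{j+1}=fq^{b-1}$, where $q=1-g_j$ and $f$ is the probability that the default child is unmarked and makes its parent open.

For even $j$, both $f$ and $q$ are nondecreasing in $r$. For odd $j$, the openness of the parent does not involve $r$, and both are nonincreasing. Using primes for values at $r'$, we get in either case

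$$|g'_{j+1}-g_{j+1}|\ge f\,|q'^{\,b-1}-q^{b-1}|\ge fq^{b-2}|q'-q|\ge g_{j+1}|g'_j-g_j|.\qquad\square$$

**LEMMA 4.6.** *For every $\varepsilon\in(0,\frac12]$ there are $M$ and an $\varepsilon$-schedule, both independent of $d$, such that $1-g_n(r_n,s_n)\le2^{-2^{n/4}}$ for all $n\ge M$.*

PROOF. We find thresholds that favor neither player and shift them slightly in alternating directions. The positive constants $\kappa_i$ and $C$ depend only on $b$ and $\varepsilon$.

*Step 1: balanced thresholds.* Put $s^-=1-\varepsilon$. Choose an odd $j_1$ with $e_{j_1+1}\le\gamma$ at $s=s^-$, and then $a\in(0,\varepsilon]$ with $ab^{j_1}\le\gamma$. Next choose an even $j_2$ with $e_{j_2+1}\le\gamma$ for all $r\ge a/2$, and then $s^+\in(s^-,1)$ with $(1-s^+)b^{j_2}\le\gamma$.

By (1) and Lemma 4.4, for every $r\in[a/2,a]$ and every odd $k>\max(j_1,j_2)$,

$$g_k(r,s^-)<\bar g<g_k(r,s^+).$$

Hence $g_k(r,s)=\bar g$ for some $s\in[s^-,s^+]$. Throughout the rectangle $[a/2,a]\times[s^-,s^+]$ we have $r\le\frac12\le s$ and

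$$e_j\le\exp(-\kappa_12^{j/2}). \tag{3}$$

*Step 2: the effect of a shift.* Suppose that $g_k(r,s)=\bar g$ at a point of the rectangle, with $k$ odd. By (3), there is a constant $j_0$ with $e_{j+1}\le\gamma$ for all $j\ge j_0$. Lemma 4.4 then forces $g_j>\gamma$ for $j_0\le j\le k$.

For $j<j_0$ we have $g_j\ge\min(a/2,1-s^+)^{b^{j_0}}$. Indeed, a node of odd height is marked when all its payoffs are below $r$, and a node of even height is marked when all are above $s$. Lemma 4.5 now gives

$$|g_k(r',s)-\bar g|\ge\kappa_2^{\,k}\,|r'-r|\qquad\text{for } r'\in[a/2,a]. \tag{4}$$

By monotonicity, $g_k(r',s)-\bar g$ has the sign of $r'-r$.

*Step 3: the schedule.* Let $a_m=a(1-1/m)$. For each large odd $m$, take the odd $k\in[\sqrt m,\sqrt m+2)$ and an $s$ with $g_k(a_m,s)=\bar g$. Set

$$(r_m,s_m)=(a_{m+1},s),\qquad (r_{m-1},s_{m-1})=(a_{m-1},s).$$

These pairs form an $\varepsilon$-schedule. Put $\Delta=\kappa_2^{\,k}a/(m(m+1))$. By (4), the second pair has $g_k\le\bar g-\Delta$. The first pair has $g_k\ge\bar g+\Delta$, and hence

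$$g_{k+1}\le F(\bar g+\Delta)\le\bar g-\bar g\Delta,$$

because $F$ is convex and $F(1)=0$. So for each $n\in\{m-1,m\}$ there is a $j\in\{k,k+1\}$, of parity opposite to $n$, such that at $(r_n,s_n)$

$$D_j:=\bar g-g_j\ge\exp(-C\sqrt m). \tag{5}$$

*Step 4: amplification.* Let $H=F\circ F$. With $w=1-g$ we have $H'(g)=b^2(w-w^{b+1})^{b-1}$, which equals 1 at no more than two points of $[0,1]$. By Rolle's theorem, the only fixed points of $H$ are $0$, $\bar g$ and $1$. Moreover, $H'(0)=0$ and $H'(\bar g)=(b\bar g/(1-\bar g))^2>1$. Thus $H(g)<g$ on $(0,\bar g)$, and compactness gives $\mu>1$ with

$$\bar g-H(g)\ge\mu(\bar g-g)\qquad\text{for }\gamma\le g\le\bar g.$$

Since $F$ is $b$-Lipschitz, (2) gives $g_{j+2}\le H(g_j)+be_{j+1}$. Starting from (5), as long as $g_j\ge\gamma$ we obtain

$$D_{j+2}\ge\mu D_j-be_{j+1}\ge\tfrac{1+\mu}2D_j.$$

The last inequality holds for large $m$, because (3) bounds $e_{j+1}$ by $\exp(-\kappa_12^{\sqrt m/2})$. Consequently $g_j\le\gamma$ for some $j$ of parity opposite to $n$, with $k\le j=O(\sqrt m)$. Lemma 4.4 yields $1-g_n\le2^{-2^{(n-1-j)/2}}\le2^{-2^{n/4}}$ for all large $n$. □

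### 4.3 Lower Bound for Pure Runs

**THEOREM 4.7.** *For every $b\ge2$ and $\varepsilon\in(0,\frac12]$ there is $\kappa>0$ such that, with probability $1-O(1/N)$, the following holds simultaneously for all pure runs. Whenever $R$ is $\varepsilon$-informative,*

*(i) $R$ contains every node of height at least $5\log_2d$;*

*(ii) $R$ contains at least $\kappa N$ sequences;*

*(iii) the run has made at least $\kappa N$ BRS calls.*

*In particular, with this probability the basic run takes $\Theta(N)$ iterations.*

PROOF. Take the schedule of Lemma 4.6 and put $\pi_n=2^{-2^{n/4}}$. Increase $M$ so that $\sum_{n\ge M}\pi_n\le\frac14$. We may assume that $d$ is large.

The probability that some node of height at least $5\log_2d$ is off schedule is at most $2N\cdot2^{-d^{5/4}}=O(1/N)$. Lemma 4.3 gives (i).

Let $Z_n$ be the fraction of nodes of height $n$ that are off schedule, and let $Z=\sum_{n=M}^dZ_n$. Each $Z_n$ averages $N/b^n$ independent indicators. Hence $\mathbb E Z\le\frac14$, and the standard deviation of $Z$ is at most

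$$\sum_{n\ge M}(\pi_nb^n/N)^{1/2}=O(N^{-1/2}).$$

By Chebyshev's inequality, $Z\le\frac12$ with probability $1-O(1/N)$. In that event, Lemma 4.3 puts at least half of the nodes of height $M$ in $R$. This proves (ii) with $\kappa=1/(2b^M)$.

The move into each of these nodes was returned by some call. A call against a pure strategy returns at most one such move, which proves (iii). □

### 4.4 Lower Bound for All Restricted-game Algorithms

We use an inequality of O'Donnell, Saks, Schramm and Servedio [8, Theorem 1.1], in a slightly weakened form. Let a randomized decision tree compute a $\{0,1\}$-valued function $f$ of independent, identically distributed bits without error. If it reads bit $z$ with probability $\delta_z$, then

$$\operatorname{Var}f\le\sum_z\delta_z\Pr[\text{flipping }z\text{ changes }f]. \tag{6}$$

**THEOREM 4.8.** *Every restricted-game algorithm that outputs the value of the game with probability one has $\mathbb E|R|\ge N^{\lambda-o(1)}$, regardless of the number of its BRS calls.*

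PROOF. Below each node of height 2, call the leaf reached by taking the last action twice *hidden*. Reveal all other payoffs for free. Both moves toward a hidden leaf are non-default, so its payoff affects no call until its parent is in $R$. The algorithm can therefore be simulated while reading at most $|R|$ hidden payoffs.

Let $X_h$ indicate that the minimax value of $h$ exceeds $\xi$ (at odd height) or is at most $\xi$ (at even height). Then $X_h=1-\prod_cX_c$ over the children $c$, and $\mathbb EX_h=\xi$ at every height. Let $P_h$ be the conditional expectation of $X_h$ given the revealed payoffs, and let $V_m=\operatorname{Var}P_h$ at height $m$. Disjoint subtrees are independent, so for $m\ge2$,

$$V_{m+1}=(\xi^2+V_m)^b-\xi^{2b}.$$

The right side is strictly convex in $V_m$, with fixed points $0$ and $\xi(1-\xi)$. At height 2, the hidden leaf decides $X_h$ with positive probability, so $V_2<\xi(1-\xi)$. Hence $V_m$ decreases to 0. In particular, $\mathbb EP_h^k\to\xi^k$ for each fixed $k$ as the height grows.

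Condition on the revealed payoffs. Then $X_{\rm root}$ is a function of the bits $X_z$ at the hidden leaves. The algorithm gives a randomized decision tree for this function, since a hidden payoff can be sampled once its bit is read.

Flipping $X_z$ changes $X_{\rm root}$ only if $X_c=1$ for every sibling $c$ of an ancestor of $z$ at heights $2,\dots,d-1$. This event has conditional probability $J_z=\prod_cP_c$. Since $\xi^{b-1}=1/\rho$, we have $\mathbb EJ_z^k=(\rho^{-k}+o(1))^d$.

Average (6) over the revealed payoffs, and note that $\mathbb E\sum_z\delta_z\le\mathbb E|R|$. For fixed $k\ge2$, Hölder's inequality and $\delta_z\le1$ give

$$\xi(1-\xi)-V_d\ \le\ \mathbb E\sum_z\delta_zJ_z\ \le\ (\mathbb E|R|)^{1-1/k}\,N^{1/k}\,(\rho^{-1}+o(1))^d.$$

The left side is bounded away from zero. Thus $\mathbb E|R|\ge N^{\lambda-1/k-o(1)}$ for every $k$. □

### 4.5 Analysis of the Steered Algorithm

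**LEMMA 4.9.** *For sufficiently small $\eta$, computable from the values of $\alpha$ and $\beta$ on $R$, each root call of Section 3.2 uses an admissible strategy. It returns the moves of the requested local response, and $O(d^2)$ moves in total.*

PROOF. We argue by induction on the calls, so all local trees built so far are contained in $R$. Consider a response of player 1. All proper ancestors of $h$ are prepared. The path to $t$ and all decoys therefore lie in $R$.

Let $p$ be a node of player 1 above $t$. Among the nodes three levels below $p$, let $c$ have the smallest value of $\alpha$. Lemma 4.1, applied to the local run at $p$, gives a submitted strategy $y^p$ that guarantees $\alpha(c)$ in the subtree of $p$. With this choice, the strategy of Section 3.2 is admissible.

Every grandchild $p'$ of $p$ has $\alpha(p')>\alpha(c)$, because $\alpha(p')$ is the maximum of the $b$ distinct values at its children. If $p'$ is the decoy two levels below $p$, moving toward $t$ earns at least $(1-\eta)\alpha(p')$. Every other move at $p$ earns at most $\alpha(c)$. For small $\eta$, the best response thus moves toward $t$ at every such $p$.

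Play reaches $t$ with positive probability, so the response contains the local best response from $t$. Its other moves lie on the path to $t$ and on one path below each of at most $d$ decoys. The case of player 2 is symmetric. □

**LEMMA 4.10.** *For every fixed node $h$, the local run at $h$ satisfies $\mathbb E|R_h|\le d^{O(1)}$.*

PROOF. Let $h$ have height $m$, and put $L=\lfloor m/2\rfloor-\lceil2\log_2d\rceil-40$. If $L<1$, the whole subtree has $d^{O(1)}$ nodes. Otherwise let $\theta_k=b^{-L-10k}$. For $n=m-k$ with $0\le k\le3$, define a $\theta_0$-schedule by

$$(r_n,s_n)=\begin{cases}(\theta_k,\ 1-\theta_{k+1})&n\text{ odd},\\(\theta_{k+1},\ 1-\theta_k)&n\text{ even}.\end{cases}$$

Put $\ell=L+10k+5$, and take $j\in\{2\ell,2\ell+1\}$ of parity opposite to $n$. At $(r_n,s_n)$, equation (1) gives

$$g_j\le b^\ell\theta_{k+1}=\gamma,\qquad e_{j+1}\le\exp(-b^5)\le\gamma.$$

Since $(n-1-j)/2\ge2\log_2d$, Lemma 4.4 gives $1-g_n\le2^{-d^2}$. Therefore $h$ and all nodes within three levels below it are on schedule, except with probability $O(2^{-d^2})$. The exceptional event contributes $O(1)$ to $\mathbb E|R_h|$.

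Outside this event, Lemma 4.3 shows that $R_h$ is not $\theta_0$-informative at the start of any executed iteration. No submitted $x$ guarantees $\theta_0$, and no submitted $y$ guarantees $1-\theta_0$. By Lemma 4.1, every node of $R_h$ other than $h$ is then open at $(\theta_0,1-\theta_0)$.

We count the paths of open nodes. By (1), a node $i$ levels below $h$ is open with probability at most $p_i=\min(1,Kb^{-i/2})$, where $K=\theta_0b^{m/2}=d^{O(1)}$. Along a fixed path, consider the nodes that the path leaves by a non-default move. Their openness depends on the disjoint subtrees of their default children, so these events are independent. Summing over paths, the expected number of nodes at any one level that are joined to $h$ through open nodes is at most

$$b\prod_{i\ge1}\big(1+(b-1)p_i\big)=O(K^2).$$

Here the factors with $i\le2\log_bK$ contribute at most $K^2$, and the remaining $p_i$ have a bounded sum. There are at most $d$ levels. □

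**THEOREM 4.11.** *The steered algorithm is a restricted-game algorithm that adds sequences only through BRS calls from the root. It finds an exact Nash equilibrium. Its expected number of root calls and its expected number of sequences are both $N^{\lambda+o(1)}$.*

PROOF. The first statement follows from Lemma 4.9. Replacing a recursive alpha-beta call by the exact value changes no later cutoff. The algorithm therefore enters only nodes that ordinary alpha-beta search enters, and it computes the value $v$.

Give payoff 0 to all leaves of the pruned subtrees. This leaves the value unchanged, so backward induction on the searched tree gives an $x$ that guarantees $v>0$ and reaches no pruned subtree. At solved nodes, let $x$ follow the local equilibrium. The result is admissible and optimal in the original game. Giving those leaves payoff 1 yields $y$ in the same way.

Whether ordinary alpha-beta search enters $h$ is independent of the payoffs below $h$. The local run at $h$ depends only on those payoffs and makes at most $2|R_h|$ calls. By Pearl's theorem [10], alpha-beta search enters $N^{\lambda+o(1)}$ nodes in expectation. Lemma 4.10 therefore bounds the expected number of root calls by $N^{\lambda+o(1)}$.

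Each call returns $O(d^2)$ moves, which gives the same bound for $\mathbb E|R|$. Together with Theorem 4.8, this also gives both matching lower bounds. □

## 5. DISCUSSION AND CONCLUSION

On random game trees, the support of the equilibrium does not predict the size of the restricted game. For binary trees the support has order $N^{1/2}$, the best algorithm in the framework builds about $N^{0.694}$ sequences, and every pure run that solves the game builds $\Omega(N)$ with high probability. Theorem 4.7 allows any selection of pure strategies. Better temporary utilities, a different order of the players' calls, or a different pure equilibrium of the restricted game therefore cannot help. The cause is Lemma 4.1: a response to a pure strategy enters a new branch only after that strategy defends the whole tree to the same standard. Decoys remove this obstacle.

The results are asymptotic, and the constant $\kappa$ has not been optimized. They concern independent payoffs, so they are consistent with the savings measured on structured games in [1].

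Two questions remain open. First, the steered strategies need not be equilibria of the restricted game. If the algorithm of [1] uses a solver that returns mixed equilibria, we show only that its exponent lies between $\lambda$ and 1. Second, both lower bounds use pure default strategies, and we do not know whether a mixed default can give an exponent below $\lambda$.

## 6. REFERENCES

[1] B. Bošanský, C. Kiekintveld, V. Lisý, J. Čermák, and M. Pěchouček. Double-oracle algorithm for computing an exact Nash equilibrium in zero-sum extensive-form games. In *Proc. of AAMAS*, 2013.

[2] B. Bošanský, C. Kiekintveld, V. Lisý, and M. Pěchouček. Iterative algorithm for solving two-player zero-sum extensive-form games with imperfect information. In *Proc. of ECAI*, 2012.

[3] B. Bošanský, C. Kiekintveld, V. Lisý, and M. Pěchouček. An exact double-oracle algorithm for zero-sum extensive-form games with imperfect information. *J. Artif. Intell. Res.*, 51:829–866, 2014.

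[4] E. Hazan and T. Koren. The computational power of optimization in online learning. In *Proc. of STOC*, 2016.

[5] D. E. Knuth and R. W. Moore. An analysis of alpha-beta pruning. *Artificial Intelligence*, 6:293–326, 1975.

[6] S. McAleer, J. Lanier, K. A. Wang, P. Baldi, and R. Fox. XDO: A double oracle algorithm for extensive-form games. In *Proc. of NeurIPS*, 2021.

[7] H. B. McMahan, G. J. Gordon, and A. Blum. Planning in the presence of cost functions controlled by an adversary. In *Proc. of ICML*, 2003.

[8] R. O'Donnell, M. Saks, O. Schramm, and R. A. Servedio. Every decision tree has an influential variable. In *Proc. of FOCS*, 2005.

[9] J. Pearl. Asymptotic properties of minimax trees and game-searching procedures. *Artificial Intelligence*, 14:113–138, 1980.

[10] J. Pearl. The solution for the branching factor of the alpha-beta pruning algorithm and its optimality. *Commun. ACM*, 25(8):559–564, 1982.

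[11] X. Tang, C. Wang, C. Ma, I. Bogunovic, S. McAleer, and Y. Yang. Sample-efficient regret-minimizing double oracle in extensive-form games. arXiv:2411.00954, 2024.

[12] M. Tarsi. Optimal search on some game trees. *J. ACM*, 30(3):389–396, 1983.

[13] B. H. Zhang and T. Sandholm. Small Nash equilibrium certificates in very large games. In *Proc. of NeurIPS*, 2020.

[14] B. H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. In *Proc. of IJCAI*, 2024.

[15] J. Zhang, F. Yang, J. Wang, C. Wang, and X. Zhang. Global policy-space response oracles for two-player zero-sum games. In *Proc. of ICML*, 2026.
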